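\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem{corollary}
\declaretheorem[numberwithin=section]{definition}

\newcommand{\states}{\mathcal{S}}
\newcommand{\options}{\mathcal{O}}
\newcommand{\astates}{\bar{\mathcal{S}}}
\newcommand{\aoptions}{\bar{\mathcal{O}}}
\newcommand{\sa}{{\bar{s}}}
\newcommand{\oa}{{\bar{o}}}
\newcommand{\pia}{{\bar{\pi}}}

\title{SMDP Abstraction Bounds with Reward Shaping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An abstract model is useful for planning when its optimal policies remain good
in the original environment. Han and Tschiatschek proved such a guarantee for
approximate successor homomorphisms, which abstract states and options
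together. The usual proofs of guarantees of this kind propagate an error
through the Bellman optimality equation of the ground model. We give a proof
that does without this equation. After the ground reward is shaped by the
abstract value function, the theorem reduces to the fact that numbers which
are close to each other are close to their mean. The proof uses no recursion,
no $Q$-function and no maximisation over ground options. It gives the full
bound $2\kappa/(1-\gamma)^2$, and a few more lines give $2\kappa/(1-\gamma)$.
\end{abstract}

\section{Introduction}

Planning in reinforcement learning becomes cheaper when actions are grouped
into options~\cite{sutton1999} and states are grouped into abstract
states~\cite{abel2016}. The successor homomorphisms of Han and
Tschiatschek~\cite{han2022} do both. They merge state-option pairs whose
transitions and successor features nearly agree. The main theorem
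of~\cite{han2022} bounds the value lost by planning in the merged model, for
every reward that is linear in the features.

In this paper we ask how little is needed to prove that theorem. The obstacle
is that a ground policy can act differently in merged states, so it need not
correspond to an abstract policy. The original proof therefore passes through
the optimal ground $Q$-function and unrolls two recursions. Shorter arguments
are known for related approximate
models~\cite{whitt1978,jiang2018,xie2020,bozkurt2024}, and these also pass
through the ground optimality operator.

Our approach is to normalise the reward first. Potential-based
shaping~\cite{ng1999} leaves the difference between any two policies
unchanged, and it commutes with the averaging that defines the abstract model.
We use it to make the optimal abstract value zero. Every abstract reward is
then at most $0$, and the chosen ones equal $0$. If merged rewards now differ
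by at most $\delta$, then no ground policy earns more than $\delta$ per
decision, while the abstract plan earns at least $-\delta$. A geometric series
finishes the argument. The tools are classical, and the contribution is this
reduction. The complete proof is in Appendix~\ref{app:proof}, and
Section~\ref{sec:comparison} compares it with the shortest alternatives we
know.

\section{Background}

\paragraph{Options and Successor Features.}
Consider a finite Markov decision process (MDP) with states $\states$,
discount $\gamma\in[0,1)$, features $\theta(s,a)\in\mathbb{R}^d$ and reward
$w_r^T\theta(s,a)$. Each state $s$ has a nonempty set $\options_s$ of options.
An option $o$ started at $S_0=s$ runs for a random number $k\ge1$ of steps.
Its discounted transitions~\cite{sutton1999}, successor
feature~\cite{dayan1993,barreto2017} and reward are
\[
P^o_{s,s'}=\mathbb{E}\big[\gamma^k\mathbf{1}\{S_k=s'\}\big],\qquad
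\psi^o_s=\mathbb{E}\Big[\sum_{t=0}^{k-1}\gamma^t\theta(S_t,A_t)\Big],\qquad
r^o_s=w_r^T\psi^o_s .
\]
Put $R=|w_r|\max_{s,a}|\theta(s,a)|$. These two norms are not named
in~\cite{han2022}. Like the proof there, we need only
$\|w_r\|_\infty\le|w_r|$ and $|w_r^T\theta|\le|w_r|\,|\theta|$. This allows
any conjugate pair $\ell_p,\ell_q$, or $\ell_1$ for both. The definitions
give\footnote{In~\cite[Definition~3.1]{han2022} the sum defining $\psi^o_s$
also includes $t=k$. Properties~\eqref{eq:model} hold under either convention,
so our proof of Theorem~\ref{thm:main} covers both.}
\begin{equation}\label{eq:model}
P^o_{s,s'}\ge0,\qquad \sum_{s'}P^o_{s,s'}\le\gamma,\qquad
|r^o_s|\le\frac{R}{1-\gamma}.
\end{equation}

\paragraph{Semi-Markov Decision Processes (SMDPs).}
By an SMDP we mean states, options, transitions and rewards
satisfying~\eqref{eq:model}. As in~\cite{han2022}, policies are stationary. A
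policy $\mu$ gives a finitely supported distribution $\mu(\cdot\mid s)$ on
each $\options_s$, and it \emph{uses} the pair $(s,o)$ if $\mu(o\mid s)>0$.
For a bounded reward $c$ on pairs, let the vector $c_\mu$ and the matrix
$P_\mu$ be the averages of $c^o_s$ and $P^o_{s,s'}$ over
$o\sim\mu(\cdot\mid s)$. The value of $\mu$ is
\[
V^\mu[c]=\sum_{n\ge0}P_\mu^n c_\mu,\qquad V^\mu=V^\mu[r],
\]
and a policy is \emph{optimal} if it maximises $V^\mu$ at every state. The
matrix $P_\mu^n$ is nonnegative with row sums at most $\gamma^n$. Hence, for
$b\ge0$ and either sign,
\begin{equation}\label{eq:geometric}
\pm c\le b\ \text{ on the pairs used by }\mu
\quad\Longrightarrow\quad \pm V^\mu[c]\le\frac{b}{1-\gamma}.
\end{equation}

\section{Options with Shaped Rewards}

This section recalls the shaping of Ng, Harada and Russell~\cite{ng1999},
written for options.

\begin{definition}[Shaped Reward]
For a potential $U\colon\states\to\mathbb{R}$, the reward $r$ \emph{shaped by}
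$U$ is $A^o_s=r^o_s+\sum_{s'}P^o_{s,s'}U(s')-U(s)$.
\end{definition}

The added terms telescope, so all policies have their values shifted by the
same amount:
\begin{equation}\label{eq:shaping}
V^\mu[A]=V^\mu+\sum_{n\ge0}\big(P_\mu^{n+1}U-P_\mu^nU\big)=V^\mu-U .
\end{equation}
When $U$ is the value of an optimal policy, Bellman's
equation~\cite{puterman1994,sutton1999} says that
\begin{equation}\label{eq:bellman}
A\le0,\quad\text{with equality on the pairs which that policy uses.}
\end{equation}
We apply~\eqref{eq:bellman} once, in the abstract model. Its standard proof is
included in Appendix~\ref{app:bellman}.

\section{Planning with Successor Homomorphism}

We now set out the abstraction of~\cite{han2022}. It consists of a surjection
$f\colon\states\to\astates$, surjections
$g_s\colon\options_s\to\aoptions_{f(s)}$ with chosen preimages
$g_s^{-1}(\oa)$, and weights $w_s\ge0$ that sum to $1$ on each $f^{-1}(\sa)$.
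Write $h(s,o)=(f(s),g_s(o))$, and call the set of pairs with a given image a
\emph{class}. Transitions into an abstract state are denoted by
$P^o_{s,\sa'}=\sum_{s'\in f^{-1}(\sa')}P^o_{s,s'}$.

\begin{definition}[Approximate Successor Homomorphism]
Following~\cite{han2022}, $h$ is an \emph{$(\epsilon_P,\epsilon_\psi)$-approximate
successor homomorphism} if any two pairs $(s_1,o_1)$, $(s_2,o_2)$ in one class
satisfy
\begin{equation}\label{eq:hom}
\|\psi^{o_1}_{s_1}-\psi^{o_2}_{s_2}\|_1\le\epsilon_\psi
\quad\text{and}\quad
|P^{o_1}_{s_1,\sa'}-P^{o_2}_{s_2,\sa'}|\le\epsilon_P
\ \text{ for all }\sa'\in\astates .
\end{equation}
\end{definition}

The abstract model takes a weighted mean in each class:
\begin{equation}\label{eq:abstract}
\bar P^{\oa}_{\sa,\sa'}=\sum_{s\in f^{-1}(\sa)}w_sP^{g_s^{-1}(\oa)}_{s,\sa'},
\qquad
\bar\psi^{\oa}_{\sa}=\sum_{s\in f^{-1}(\sa)}w_s\psi^{g_s^{-1}(\oa)}_s,
\qquad
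\bar r^{\oa}_{\sa}=w_r^T\bar\psi^{\oa}_{\sa}.
\end{equation}
Taking means preserves~\eqref{eq:model}, so this is again an SMDP. A ground
policy $\pi$ \emph{lifts} an abstract policy $\pia$ if $\pia$ uses $h(s,o)$
whenever $\pi$ uses $(s,o)$. The policy $s\mapsto g_s^{-1}(\pia(f(s)))$
of~\cite{han2022} is one such lift. The following is Theorem~1 of that paper,
stated for all lifts.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $h$ be an $(\epsilon_P,\epsilon_\psi)$-approximate successor homomorphism,
let $w_r\in\mathbb{R}^d$, and let $\pi$ lift an optimal abstract policy
$\pia$. For every ground policy $\mu$, in particular an optimal one, and at
every state,
\[
V^\mu-V^\pi\le\frac{2\kappa}{(1-\gamma)^2},
\qquad
\kappa=|w_r|\Big(2\epsilon_\psi+
\frac{\epsilon_P|\astates|\max_{s,a}|\theta(s,a)|}{1-\gamma}\Big).
\]
\end{restatable}

The proof (Appendix~\ref{app:proof}) estimates the abstract value crudely. An
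option can only collect a large reward by running for a long time, which
discounts everything after it. Taking this into account removes a factor of
the horizon (Appendix~\ref{app:corollary}).

\begin{restatable}{corollary}{sharpcor}\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:main},
\[
V^\mu-V^\pi\le\frac{2}{1-\gamma}
\Big(|w_r|\epsilon_\psi+\frac{\epsilon_P|\astates|R}{1-\gamma}\Big)
\le\frac{2\kappa}{1-\gamma}.
\]
\end{restatable}

\section{Comparison of Proofs}\label{sec:comparison}

We compare our argument with the original one and with the two shortest
standard routes we know, read in the present notation. All four share the
abstract Bellman equation, a one-step estimate from~\eqref{eq:hom}, and a
bound on the size of the optimal abstract value $\bar V$.
Table~\ref{tab:comparison} lists further ingredients. Below, $U=\bar V\circ f$,
and stars denote optimal value functions.

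\emph{1. Three-step proof}~\cite{han2022,abel2016}. A first recursion bounds
$|Q^*-\bar Q^*\circ h|$. It follows that the lifted option is nearly greedy
for $Q^*$. A second recursion turns this into a bound on the loss.

\emph{2. Contraction proof}~\cite{whitt1978,jiang2018}, see
also~\cite[Lemmas~2 and~3, Theorem~1]{bozkurt2024}. The one-step error is
passed through a maximum over options, and contraction of the ground
optimality operator bounds $\|V^*-U\|_\infty$. A separate contraction argument
bounds $\|V^\pi-U\|_\infty$, and the two bounds are added.

\emph{3. Residual proof.} One bounds the ground Bellman residual of
$Q=\bar Q^*\circ h$, checks that $\pi$ is greedy for $Q$, and applies the
bound of Williams and Baird~\cite{williams1993}. Xie and
Jiang~\cite[Lemma~1, Theorem~2]{xie2020} prove a general form of that bound by
telescoping $Q(\cdot,\mu)$. As this function depends on the policy, greediness
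is invoked at the initial state, and again to replace each policy's residual
by the optimality residual.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
 & Three-step & Contraction & Residual & This paper\\
\midrule
Recursive inequalities to solve & 2 & 2 & 0 & \textbf{0}\\
Ground optimality equation or operator & yes & yes & yes & \textbf{no}\\
Inequalities for a maximum over options & yes & yes & yes & \textbf{no}\\
$Q$-functions & yes & optional & yes & \textbf{no}\\
\bottomrule
\end{tabular}
\caption{Ingredients beyond those common to all four proofs.}
\label{tab:comparison}
\end{table}

The residual proof is the closest to ours, since both telescope. We telescope
one function $U$ for all policies, so it cancels exactly and neither use of
greediness arises. We also need no lemma comparing ground transitions with
abstract ones, because the mean is taken of a single number per pair. Routes 2
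and 3 are already short, and the saving over them consists of the steps named
here.

\section{Related Work}

Shaping and the identity~\eqref{eq:shaping} are from~\cite{ng1999}. When the
potential is the value of a policy, the identity is the performance difference
lemma~\cite{kakade2002}. Marthi~\cite{marthi2007} used the value function of
an abstract model as a potential in order to speed up learning. We use the
same potential as a device in the proof.

\textbf{Approximate Models.}
Whitt~\cite{whitt1978} gave error bounds for aggregated dynamic programs, and
Ravindran and Barto~\cite{ravindran2004} derived a loss bound for approximate
MDP homomorphisms. Pires and Szepesv\'ari~\cite{pires2016} stress that a model
needs to be accurate only on its own optimal value function, a principle on
which our proof also rests. The dependence on the horizon in
Corollary~\ref{cor:sharp} is known for
MDPs~\cite{ravindran2004,jiang2018,bozkurt2024}, and we do not claim it as a
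new rate.

\textbf{Abstraction with Options.}
Abel et al.~\cite{abel2020} bound the loss of joint state and option
abstractions. Lobel and Parr~\cite{lobel2024} improve one of these bounds
through a tight simulation lemma, which is nonlinear in the transition error.
Our aim is a shorter argument, and we do not pursue such refinements.

\section{Conclusion}

We proved the planning guarantee for approximate successor homomorphisms by
shaping the reward with the abstract value function. The feature and
transition errors then become a single reward error, and the guarantee follows
from a weighted mean and a geometric series. The argument applies to every
lift of an optimal abstract policy, and it improves the original bound by a
factor of $1-\gamma$.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem{abel2016}
D.~Abel, D.~E. Hershkowitz, and M.~L. Littman.
Near optimal behavior via approximate state abstraction.
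In \emph{ICML}, 2016. arXiv:1701.04113.

\bibitem{abel2020}
D.~Abel, N.~Umbanhowar, K.~Khetarpal, D.~Arumugam, D.~Precup, and M.~L. Littman.
Value preserving state-action abstractions.
In \emph{AISTATS}, 2020.

\bibitem{barreto2017}
A.~Barreto, W.~Dabney, R.~Munos, J.~J. Hunt, T.~Schaul, H.~van Hasselt, and D.~Silver.
Successor features for transfer in reinforcement learning.
In \emph{NeurIPS}, 2017.

\bibitem{bozkurt2024}
B.~Bozkurt, A.~Mahajan, A.~Nayyar, and Y.~Ouyang.
Model approximation in MDPs with unbounded per-step cost.
arXiv:2402.08813, 2024.

\bibitem{dayan1993}
P.~Dayan.
Improving generalization for temporal difference learning: The successor representation.
\emph{Neural Computation}, 5(4):613--624, 1993.

\bibitem{han2022}
D.~Han and S.~Tschiatschek.
Option transfer and SMDP abstraction with successor features.
In \emph{IJCAI}, 2022. arXiv:2110.09196.

\bibitem{jiang2018}
N.~Jiang.
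Notes on state abstractions.
Lecture notes, University of Illinois at Urbana-Champaign, 2018.

\bibitem{kakade2002}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem{lobel2024}
S.~Lobel and R.~Parr.
An optimal tightness bound for the simulation lemma.
In \emph{Reinforcement Learning Conference}, 2024. arXiv:2406.16249.

\bibitem{marthi2007}
B.~Marthi.
Automatic shaping and decomposition of reward functions.
In \emph{ICML}, 2007.

\bibitem{ng1999}
A.~Y. Ng, D.~Harada, and S.~Russell.
Policy invariance under reward transformations: Theory and application to reward shaping.
In \emph{ICML}, 1999.

\bibitem{pires2016}
B.~\'A. Pires and C.~Szepesv\'ari.
Policy error bounds for model-based reinforcement learning with factored linear models.
In \emph{COLT}, 2016. arXiv:1602.06346.

\bibitem{puterman1994}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
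Wiley, 1994.

\bibitem{ravindran2004}
B.~Ravindran and A.~G. Barto.
Approximate homomorphisms: A framework for non-exact minimization in Markov decision processes.
In \emph{KBCS}, 2004.

\bibitem{sutton1999}
R.~S. Sutton, D.~Precup, and S.~Singh.
Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning.
\emph{Artificial Intelligence}, 112:181--211, 1999.

\bibitem{whitt1978}
W.~Whitt.
Approximations of dynamic programs, I.
\emph{Mathematics of Operations Research}, 3(3):231--243, 1978.

\bibitem{williams1993}
R.~J. Williams and L.~C. Baird.
Tight performance bounds on greedy policies based on imperfect value functions.
Technical report, Northeastern University, 1993.

\bibitem{xie2020}
T.~Xie and N.~Jiang.
$Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison.
In \emph{UAI}, 2020. arXiv:2003.03924.

\end{thebibliography}

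\appendix
\section{Appendix}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:proof}

\mainthm*

\begin{proof}
Let $\bar V$ be the abstract value of $\pia$. Shape $r$ by $\bar V\circ f$,
and set
\[
A^o_s=w_r^T\psi^o_s+\sum_{\sa'}P^o_{s,\sa'}\bar V(\sa')-\bar V(f(s)),
\qquad
\delta=|w_r|\epsilon_\psi+\epsilon_P|\astates|\,\|\bar V\|_\infty .
\]

\emph{Step 1: $A\le\delta$ everywhere, and $A\ge-\delta$ on the pairs used by
$\pi$.}
By~\eqref{eq:hom}, the values of $A$ on the class of $(\sa,\oa)$ differ by at
most $\delta$. Each is therefore within $\delta$ of the weighted mean
\[
\sum_{s\in f^{-1}(\sa)}w_sA_s^{g_s^{-1}(\oa)}
\overset{\eqref{eq:abstract}}{=}
\bar r^{\oa}_{\sa}+\sum_{\sa'}\bar P^{\oa}_{\sa,\sa'}\bar V(\sa')-\bar V(\sa).
\]
By~\eqref{eq:bellman} in the abstract model, this mean is at most $0$, and it
equals $0$ if $\pia$ uses $(\sa,\oa)$.

\emph{Step 2: Sum over time.}
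By~\eqref{eq:shaping} and~\eqref{eq:geometric},
\begin{equation}\label{eq:loss}
V^\mu-V^\pi=V^\mu[A]-V^\pi[A]\le\frac{2\delta}{1-\gamma}.
\end{equation}
Since $|\bar r|\le R/(1-\gamma)$, \eqref{eq:geometric} also gives
$\|\bar V\|_\infty\le R/(1-\gamma)^2$, and so $\delta\le\kappa/(1-\gamma)$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:sharp}}\label{app:corollary}

\sharpcor*

\begin{proof}
Let $C=R/(1-\gamma)$. Summing over the $k$ steps of an option gives
\[
|r^o_s|\le C\,\mathbb{E}[1-\gamma^k]=C\Big(1-\sum_{s'}P^o_{s,s'}\Big).
\]
By~\eqref{eq:abstract}, the same inequality holds between $\bar r$ and
$\bar P$. It says that $\bar r$ and $-\bar r$ both become nonpositive when
shaped by the constant $C$. Hence $\pm\bar V-C\le0$ by~\eqref{eq:shaping}
and~\eqref{eq:geometric}. Now use $\|\bar V\|_\infty\le C$ in~\eqref{eq:loss}.
\end{proof}

If the sum defining $\psi^o_s$ includes $t=k$, the same proof works with
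$(1+\gamma)R$ in place of $R$, since
$1-\gamma^{k+1}\le(1+\gamma)(1-\gamma^k)$ for $k\ge1$. The loss is then at
most $2(1+\gamma)\kappa/(1-\gamma)$, which is still no larger than
$2\kappa/(1-\gamma)^2$.

\subsection{Proof for Equation~(\ref{eq:bellman})}\label{app:bellman}

Let $\nu$ be optimal in an SMDP, and let $A$ be the reward shaped by
$U=V^\nu$. The series for $V^\nu$ gives $U=r_\nu+P_\nu U$, that is, $A_\nu=0$.
Suppose that $A^o_s>0$. Let $\mu$ choose $o$ at $s$ and agree with $\nu$
elsewhere. Then $A_\mu$ is positive at $s$ and zero elsewhere, so
$V^\mu(s)-V^\nu(s)=V^\mu[A](s)>0$ by~\eqref{eq:shaping}, a contradiction. Thus
$A\le0$, and $A_\nu=0$ forces equality on the pairs used by $\nu$. \qed

\subsection{Additional Remarks}

\paragraph{Closeness on ground states.}
Han and Tschiatschek also propose the condition
$|P^{o_1}_{s_1,s'}-P^{o_2}_{s_2,s'}|\le\epsilon_P$ for all $s'\in\states$, in
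place of the second half of~\eqref{eq:hom}. Write the sum in $A^o_s$ as
$\sum_{s'}P^o_{s,s'}\bar V(f(s'))$. The same proofs then give
Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp} under this condition,
with $|\states|$ in place of $|\astates|$.

\paragraph{Equality in~(\ref{eq:loss}).}
Take two absorbing states $s_0,s_1$ and two one-step options $+$ and $-$. Let
$d=1$, $w_r=1$, $\theta(s_0,\pm)=0$ and $\theta(s_1,\pm)=\pm\epsilon_\psi$.
Merge the states, keep the options distinct, and put all the weight on $s_0$.
Then $\bar V=0$, $\delta=\epsilon_\psi$, and always choosing $-$ is optimal in
the abstract model. At $s_1$ its lift loses exactly $2\delta/(1-\gamma)$
against always choosing $+$.

\end{document}
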